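# Rank Based White Noise Tests under Arbitrary Cross-Sectional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Song and Feng test a $p$-dimensional series of length $n$ for white noise by taking the largest of $N=Kp^2$ lagged rank correlations. They obtain Gumbel limits under weak cross-sectional dependence, with $N$ polynomial in $n$ for Spearman's rho and Kendall's tau, and with $\log N=o(n^{1/8-\delta})$ for Hoeffding's $D$, Blum–Kiefer–Rosenblatt's $R$ and Bergsma–Dassios–Yanagimoto's $\tau^*$. We prove that the validity of these tests needs no condition on the cross-sectional dependence. For all five statistics, the largest rejection probability over all null laws with continuous margins converges to the nominal level whenever $\log N=o(n^{1/2})$. In the same range, the Gumbel limit holds under a weaker, averaged dependence condition, and the exponent $1/2$ is optimal for this limit. The results extend to simple linear rank statistics and to non-degenerate and degenerate rank U-statistics. Without a zero-skewness condition the range is $\log N=o(n^{1/3})$, which is also optimal.

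*Key words:* White noise test, rank correlation, Gumbel distribution, Šidák's inequality, degenerate U-statistics.

## 1. Introduction

Testing for white noise is a basic step in checking a time series model. When the dimension is comparable to or larger than the sample size, the classical portmanteau tests are no longer reliable. Chang, Yao and Zhou (2017) proposed the largest sample auto- or cross-correlation as a replacement. Tsay (2020) used Spearman's rho, which needs no moment conditions.

Chen, Song and Feng (2022), referred to below as CSF, extended the rank approach to three families: simple linear rank statistics, non-degenerate U-statistics and degenerate U-statistics. Han, Chen and Liu (2017) and Drton, Han and Shi (2020) had studied these families for testing mutual independence. In that problem the null hypothesis determines the joint law of the ranks. In the white noise problem it does not, because the copula of the coordinates is arbitrary.

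More precisely, we observe $\varepsilon_1,\dots,\varepsilon_n\in\mathbb R^p$ and consider
$$H_0:\ \varepsilon_1,\dots,\varepsilon_n\text{ are i.i.d. with some law }F\in\mathcal F_p,$$
where $\mathcal F_p$ is the set of all laws with continuous margins. The tests use lags $1,\dots,K$, and hence $N=Kp^2$ rank correlations. The main results of CSF, their Theorems 1, 4 and 7, are Gumbel limits for the maximum. They require most of the $N$ statistics to have correlation $o(1/\log N)$ with all but $N^{o(1)}$ others. They also require $N$ to be polynomial in $n$ for the first two families, and $\log N=o(n^\theta)$ for the third. Here $\theta\le1/3$, and $\theta<1/8$ for $D$, $R$ and $\tau^*$. The dependence condition excludes, for instance, a one-factor model with fixed loadings. Feng (2026) gives a recent account of these tests.

General Gaussian approximation has advanced considerably since then. Sharp bounds with unrestricted covariance are known for independent sums (Chernozhukov, Chetverikov, Kato and Koike, 2026) and for martingales (Su and Sun, 2026). In the worst case they stop at $\log N\asymp n^{1/3}$. Cai and Hu (2026) approximate maxima of canonical U-statistics of order two by Gaussian chaos, for i.i.d. data and $\log N=o(n^{1/10})$. The obstacle at $n^{1/3}$ comes from third moments. In the present problem the mixed third moments depend on the unknown copula, and they need not vanish even for Spearman's rho.

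The contributions of this paper are as follows.

1. We remove the dependence condition from the size guarantee. The supremum of the rejection probability over the whole of $H_0$ tends to the nominal level (Theorem 1). For the five standard rank correlations this holds when $\log N=o(n^{1/2})$, and $K$ may be proportional to $n$.
2. We prove the Gumbel limit in the same range, under a dependence condition implied by those of CSF (Theorem 2).
3. We show that the dimension ranges are optimal for this limit, and that the dependence condition has the exact order in the equicorrelated model (Theorem 3).

The main new tool is a one-sided comparison. We compare the statistics with a Gaussian vector whose correlations have been slightly reduced. This creates a term of favourable sign, as in Slepian (1962), which absorbs the mixed third moments of positively correlated statistics. The other mixed third moments are small on average, once we delete a set of statistics that is unlikely to cause a rejection. The Gaussian correlation inequality (Šidák, 1967; Royen, 2014) then applies.

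The pairs $(\varepsilon_{t,i},\varepsilon_{t+k,j})$ are in general dependent in $t$ under $H_0$. The proofs in CSF use limit theorems for independent pairs. We treat this dependence directly and do not rely on their results.

Section 2 defines the statistics and states the theorems. Section 3 concludes. All proofs are in the supplement.

## 2. Rank based tests

Write $a=(i,j,k)$ for $1\le i,j\le p$ and $1\le k\le K$, and put $\nu=n-k$. Let $F_i$ be the marginal distribution functions, and set
$$Z_{a,t}=(F_i(\varepsilon_{t,i}),F_j(\varepsilon_{t+k,j})),\qquad 1\le t\le\nu .$$
Under $H_0$ each $Z_{a,t}$ is uniform on $[0,1]^2$. Integrals are taken with respect to the uniform law.

For each family we specify a statistic $T_a$, bounded orthonormal scores $\phi_v$, and weights
$$1=\ell_1=\dots=\ell_\mu>\ell_{\mu+1}\ge\dots\ge0.$$
Only scores with positive weight are used. We also specify a zero-skewness condition (S), which concerns the statistic and not the data. In the first two families $\mu=1$ and $\ell_2=0$.

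### 2.1 Simple linear rank statistics

Let $f,g$ be Lipschitz functions on $[0,1]$, normalised so that $\int f=\int g=0$ and $\int f^2=\int g^2=1$. Let $Q_t$ and $\tilde Q_t$ be the ranks of the two coordinates of $Z_{a,t}$ among $1\le t\le\nu$. Define
$$V_a=\nu^{-1/2}\sum_{t=1}^{\nu}\Big\{f\Big(\frac{Q_t}{\nu+1}\Big)-\bar f\Big\}\Big\{g\Big(\frac{\tilde Q_t}{\nu+1}\Big)-\bar g\Big\},\qquad T_a=V_a^2,$$
where $\bar f,\bar g$ are the averages of the scores. Put $\phi_1=f\otimes g$. Condition (S) is $\int f^3\int g^3=0$.

**Example 1 (Spearman's rho).** Here $f(x)=g(x)=\sqrt3(2x-1)$, and (S) holds.

### 2.2 Non-degenerate U-statistics

Let $h$ be a bounded symmetric kernel of order $m$ that depends only on coordinatewise ranks. Let $U_a$ be its U-statistic computed from $Z_{a,1},\dots,Z_{a,\nu}$. Denote by $h^{(d)}$ the $d$th Hoeffding projection of $h$ under the uniform law, with $h^{(d)}=0$ for $d>m$. If $\sigma_1^2=\int(h^{(1)})^2>0$, put
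$$T_a=\frac{\nu\,(U_a-\int h)^2}{m^2\sigma_1^2},\qquad\phi_1=h^{(1)}/\sigma_1 .$$
Condition (S) is $\int\phi_1^3=\int h^{(2)}\phi_1^{\otimes2}=0$.

In these two families CSF standardise by the finite-sample variance for independent pairs. This multiplies $T_a$ by $1+O(1/n)$ and affects none of our results.

**Example 2 (Kendall's tau).** Here $\phi_1(x,y)=3(2x-1)(2y-1)$. The reflection $(x,y)\mapsto(1-x,y)$ changes the signs of $\phi_1$ and of $h$, so (S) holds.

### 2.3 Degenerate U-statistics

Now suppose, as in Condition (C6) of CSF, that $\int h=0$, $h^{(1)}=0$ and
$$h^{(2)}(z,z')=\sum_v\lambda_v\phi_v(z)\phi_v(z')$$
for all untied $z,z'$. Here $\lambda_1\ge\lambda_2\ge\dots\ge0$, $\Lambda=\sum_v\lambda_v\in(0,\infty)$ and $\sup_v\|\phi_v\|_\infty<\infty$. Put
$$\ell_v=\frac{\lambda_v}{\lambda_1},\qquad T_a=\frac{\nu-1}{\lambda_1\binom m2}U_a+\frac{\Lambda}{\lambda_1}.$$
Condition (S) is $\int\psi^3=\int h^{(3)}\psi^{\otimes3}=0$ for all $\psi$ in the span of $\phi_1,\dots,\phi_\mu$.

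**Example 3 ($D$, $R$ and $\tau^*$).** These kernels satisfy the assumptions above with $\mu=1$ and $\phi_1(x,y)=2\cos(\pi x)\cos(\pi y)$; see Drton, Han and Shi (2020, Examples 2.1–2.3). The reflection in Example 2 preserves $h$ and changes the sign of $\phi_1$, so (S) holds.

### 2.4 Size and limiting null distribution

For all three families define
$$\mathcal M_n=\max_aT_a-2\log N-(\mu-2)\log\log N,\qquad G(y)=\exp\Big\{-\frac{\kappa}{\Gamma(\mu/2)}e^{-y/2}\Big\},$$
where $\kappa=\prod_{v>\mu}(1-\ell_v)^{-1/2}$. The tests of CSF reject when $\mathcal M_n\ge q_\alpha:=G^{-1}(1-\alpha)$. Our first theorem needs only a growth condition.

**(B1)** $N\to\infty$ and $K\le\vartheta n$ for a fixed $\vartheta<1$. Moreover, either $\log N=o(n^{1/3})$, or (S) holds and $\log N=o(n^{1/2})$.

**Theorem 1.** *Suppose (B1) holds. For each of the three families and every $y\in\mathbb R$,*
$$\inf_{F\in\mathcal F_p}P_F(\mathcal M_n\le y)\to G(y).$$
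*Consequently, $\sup_{F\in\mathcal F_p}P_F(\mathcal M_n\ge q_\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

To describe when the bound is attained, put
$$S_{a,v}=\nu^{-1/2}\sum_{t=1}^\nu\phi_v(Z_{a,t}),\qquad L_a=(S_{a,1},\dots,S_{a,\mu}),\qquad\rho_{ab}=\|\operatorname{cov}(L_a,L_b)\|_{\rm op}.$$

**(B2)** There are $\varsigma>0$ and index sets $I=I_n$ with $|I|/N\to1$ such that
$$\frac1{N^2}\sum_{a\ne b\in I}\Big(N^{(2+\varsigma)\rho_{ab}/(1+\rho_{ab})}-1\Big)\to0 .$$

**(B3)** For each fixed $v>\mu$ with $\ell_v>0$, we have $N^{-2}\sum_{a,b}|\operatorname{cov}(S_{a,v},S_{b,v})|\to0$.

Condition (B2) is an averaged condition of the type introduced by Berman (1964). Condition (B3) is void for the first two families. It is automatic when $K\to\infty$, since different lags are uncorrelated by Lemma 5 below.

**Theorem 2.** *Suppose (B1)–(B3) hold. Then under $H_0$, for each of the three families and every $y\in\mathbb R$, we have $P(\mathcal M_n\le y)\to G(y)$.*

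**Remark 1.** The conditions of CSF imply (B2) and (B3). They give $\rho_{ab}\le\varrho<1$ for $a\ne b$, and they give a set $I$ in which each $a$ has $\rho_{ab}=o(1/\log N)$ for all but $N^{o(1)}$ indices $b$. The expression in (B2) is then at most
$$o(1)+N^{-1+(2+\varsigma)\varrho/(1+\varrho)+o(1)},$$
which vanishes for small $\varsigma$. Their Condition (C7) also covers the other eigenfunctions, which gives (B3).

For the first two families, CSF state their condition for the exact correlations of the statistics. The proof of Lemma 8, with $u^2=3\log n$, shows that these differ from $\operatorname{cov}(L_a,L_b)$ by $O(n^{-1/5})$. This is negligible for polynomial $N$. CSF state no bound on $K$, but their proofs treat $n-k$ as being of order $n$.

**Remark 2.** In Examples 1–3,
$$\rho_{(i,j,k),(i',j',k')}=1\{k=k'\}\,|r_{ii'}r_{jj'}|.$$
In Examples 1 and 2, $(r_{ii'})$ is the Spearman correlation matrix of $\varepsilon_t$. In Example 3, it is the correlation matrix of the variables $\cos\{\pi F_i(\varepsilon_{t,i})\}$. Thus (B2) holds in each of the following cases:

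- $\max_{i\ne i'}|r_{ii'}|=o\{(\log N)^{-1/2}\}$;
- $\max_{i\ne i'}|r_{ii'}|\le\varrho<1$ and $K\ge N^c$ for some $c>2\varrho/(1+\varrho)$.

In the equicorrelated model with fixed $K$, the condition of CSF requires $r=o(1/\log N)$.

### 2.5 Optimality of the conditions

**Theorem 3.** *Let $K=1$ and $c\in(0,\infty)$, and suppose $H_0$ holds.*

*(i) Take independent coordinates, a simple linear rank statistic violating (S), and $\log N\sim cn^{1/3}$. Then $\liminf P(\mathcal M_n>y)>1-G(y)$ for all large $y$.*

*(ii) Take independent coordinates, Kendall's tau, and $\log N\sim cn^{1/2}$. Then $\limsup P(\mathcal M_n>y)<1-G(y)$ for all large $y$.*

*(iii) Take Spearman's rho or Kendall's tau, and $\log N=o(n^{1/3})$. If $r_{ii'}=r>0$ for all $i\ne i'$ and $r^2\log N\to c$, then $\liminf P(\mathcal M_n\le y)>G(y)$ for all $y$.*

The scale in (iii) also appears for the largest sample correlation of an equicorrelated population (Fan and Jiang, 2019).

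## 3. Conclusion

The Gumbel critical values of the rank based white noise tests are asymptotically valid for every copula, and independent coordinates are asymptotically least favourable. For the five standard rank correlations this holds when $\log N=o(n^{1/2})$.

Two questions remain. The Gumbel limit fails at $\log N\asymp n^{1/2}$, but the tests may remain conservative there for every copula; we have not proved this. Also, we do not claim that (B2) is necessary. Heiny, Jiang, Pham and Qi (2026) show, for a related Gaussian field, that the Gumbel law can persist after conditions of this type fail.

# Supplement: Proof of Theorems

We work under $H_0$, along an arbitrary sequence of laws. Positive constants $c,C$ do not depend on $n$, on the law or on the index $a$, and inequalities are asserted for large $n$. We write $\bar\Phi$ for the standard normal tail, so that $\bar\Phi(u)\asymp u^{-1}e^{-u^2/2}$. Throughout,
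$$u=u_n\to\infty,\qquad\Delta:=u^2/\sqrt n\to0 .$$

## S.1 A comparison inequality

Call a function of two independent variables *doubly centred* if its conditional mean given either variable is zero. Let $\mathcal A_k(B)$ be the set of sums
$$n^{-1/2}\sum_{t=1}^{n-k}\psi_t(\varepsilon_t,\varepsilon_{t+k}),\qquad\psi_t\text{ doubly centred},\quad|\psi_t|\le B,$$
and let $\mathcal A(B)=\bigcup_{k\ge1}\mathcal A_k(B)$. We attach each summand to the edge $\{t,t+k\}$. A product of summands has mean zero if some time lies on exactly one of their edges. In particular, different lags are uncorrelated.

**Lemma 1.** *Let $X=S+W\in\mathbb R^q$ with $q\le3$. Suppose the coordinates of $S$ lie in $\mathcal A(B)$ and $W$ is an independent centred Gaussian vector. Put $\Sigma=\operatorname{cov}(X)$ and $\Psi(\theta)=\log Ee^{\theta\cdot X}$. Then all third moments of $S$ are $O(n^{-1/2})$, and for $|\theta|\le c\sqrt n$,*
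$$\Psi(\theta)=\tfrac12\theta^\top\Sigma\theta+\tfrac16E(\theta\cdot S)^3+O(|\theta|^4/n).\tag{1}$$
*If the covariance matrix of $(X_1,\dots,X_d)$ has eigenvalues at least $1/B$, then for such $\theta$, all $x\in\mathbb R^d$ and $1\le s\le c\sqrt n$,*
$$E\exp\Big\{\theta\cdot X-s\sum_{l\le d}|X_l-x_l|\Big\}\le Cs^{-d}e^{\Psi(\theta)}.\tag{2}$$

**Proof.** We use the following bound of Féray, Méliot and Nikeghbali (2016, Chapter 9). If $n'$ variables are bounded by $A$ and have a dependency graph of maximal degree $D$, then the $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}n'(D+1)^{r-1}A^r$ in absolute value.

For $\theta\cdot S$ the degree is bounded, so the $r$th cumulant is at most $r!\,n(C|\theta|/\sqrt n)^r$. By polarisation, this extends to complex $\theta$ with a larger $C$. Hence $\Psi$ is analytic on a complex ball of radius of order $\sqrt n$, (1) holds, and the Hessian of $\Psi$ is $\Sigma+O(|\theta|/\sqrt n)$. For small $c$ it follows that
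$$\operatorname{Re}\Psi(\theta+it)\le\Psi(\theta)-|t|^2/(4B)$$
whenever $t\in[-s,s]^d\times\{0\}$.

A multiple of the convolution of $e^{-|x|}$ with the Fejér kernel dominates $e^{-|x|}$, and its Fourier transform is bounded and supported in $[-1,1]$. By Fourier inversion, the left side of (2) is at most $Cs^{-d}\int_{[-s,s]^d}|e^{\Psi(\theta+it)}|\,dt$. This proves (2). ∎

The next lemma is a local dependence expansion in the manner of Barbour, Karoński and Ruciński (1989). The neighbourhoods are chosen separately for each tuple of coordinates, so the number of lags plays no role. In this section $\alpha,\beta,\gamma$ denote indices.

**Lemma 2.** *Let $S=(S_\alpha)$ be a finite family in $\mathcal A(B)$. Put $r_{\alpha\beta}=ES_\alpha S_\beta$ and $\omega_{\alpha\beta\gamma}=ES_\alpha S_\beta S_\gamma$. Let $H$ be smooth, with $|\partial_{\beta_1\beta_2\beta_3}H(x+x')|\le w_{\beta_1\beta_2\beta_3}(x)$ whenever $|x'|_\infty\le12B/\sqrt n$. Put $\mathcal W=\sum Ew_{\beta_1\beta_2\beta_3}(S)$. Then*
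$$ES_\alpha H(S)=\sum_\beta r_{\alpha\beta}E\partial_\beta H(S)+\frac12\sum_{\beta,\gamma}\omega_{\alpha\beta\gamma}E\partial_{\beta\gamma}H(S)+O(\mathcal W/n).$$

**Proof.** Denote the summands of all coordinates by $\xi_e$. Let $I_e$ be the edge of $\xi_e$, and let $\partial_e$ be the derivative in the coordinate containing it. For a set $I$ of times, obtain $S^I$ by deleting all summands whose edges meet $I$. Then $S^I$ is independent of $(\varepsilon_t)_{t\in I}$, and each coordinate loses at most $2|I|$ summands.

Fix a summand $\xi_e$ of $S_\alpha$, put $I=I_e$, and write $\approx$ for equality up to $O(\mathcal W/n^2)$. Since $E\xi_eH(S^I)=0$, Taylor's formula gives
$$E\xi_eH(S)\approx\sum_fE\xi_e\xi_f\partial_fH(S^I)+\frac12\sum_{f,g}E\xi_e\xi_f\xi_g\partial_{fg}H(S^I),$$
where $f$ and $g$ meet $I$. Put $J=I\cup I_f$. Expand around $S^J$, use independence, and expand back around $S$. Up to the same error, the first sum becomes
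$$\sum_f\Big[E(\xi_e\xi_f)\Big\{E\partial_fH(S)-\sum_{g\text{ meets }J}E\xi_g\partial_{fg}H(S)\Big\}+\sum_{g\text{ meets }J,\text{ not }I}E\xi_e\xi_f\xi_g\partial_{fg}H(S^J)\Big].$$

In every expectation containing $\partial_{fg}H$, replace its argument by $S^{J\cup I_g}$, factorise by independence, and then replace the argument by $S$. Each coordinate supplies $O(1)$ choices of $f$ and of $g$, so the total error is again $O(\mathcal W/n^2)$. Summing over $e$ gives
$$ES_\alpha H(S)=\sum_\beta c_\beta E\partial_\beta H(S)+\sum_{\beta,\gamma}c_{\beta\gamma}E\partial_{\beta\gamma}H(S)+O(\mathcal W/n),$$
where $c_\beta$ and $c_{\beta\gamma}=c_{\gamma\beta}$ do not depend on $H$. Taking $H(x)=x_\beta$ and $H(x)=x_\beta x_\gamma$, for which $\mathcal W=0$, identifies them. ∎

**Lemma 3.** *For $S',S''\in\mathcal A(B)$ there are $Y_1,Y_2,Y_3\in\mathcal A(C)$ such that $\sqrt n\,ESS'S''=\sum_lESY_l$ for all $S\in\mathcal A(B)$.*

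**Proof.** Three edges contribute only if they coincide or form a triangle. If $S'$ and $S''$ have lags $k'$ and $k''$, the lag $k$ of $S$ must therefore be $k'$, $k'+k''$ or $|k'-k''|$. For such a $k$, each edge $\{t,t+k\}$ is completed in this way by $O(1)$ pairs $(\psi'_s,\psi''_{s'})$. Let $y_t$ be the doubly centred part of the conditional mean, given $(\varepsilon_t,\varepsilon_{t+k})$, of the sum of these products $\psi'_s\psi''_{s'}$. The sums $n^{-1/2}\sum_ty_t$, one for each possible $k$, have the required property. ∎

A *system* is a family $(S_\alpha)_{\alpha\in\mathcal I}$ in $\mathcal A(B)$ with unit variances, together with thresholds $\mathbf u=(u_\alpha)$ and a partition of $\mathcal I$ into blocks, such that:

- (a) $|\mathcal I|\bar\Phi(u)\le B$ and $|u_\alpha-u|\le B/u$;
- (b) each block lies in the span of at most $B$ orthonormal elements of $\mathcal A(B)$;
- (c) $u^3\omega_{\alpha\beta\gamma}\to0$ uniformly over triples from a single block.

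Write $\alpha\sim\beta$ for indices in the same block. The system is *regular* if
$$\bar\Phi(u)\,\#\{\alpha:u|ES_\alpha Y|>t\}\le Be^{-t^2/B}\qquad\text{for all }t\ge0,\ Y\in\mathcal A(1).\tag{3}$$

**Lemma 4.** *For every system and every $\eta>0$ there is a regular subsystem $\mathcal I'$, with a constant depending only on $B$ and $\eta$, such that*
$$P(S_\alpha>u_\alpha\text{ for some }\alpha\notin\mathcal I')\le\eta.$$

**Proof.** For each integer $j\ge j_0$ in turn, repeat the following step as long as possible. If for some $Y\in\mathcal A(1)$ more than $|\mathcal I|e^{-j^2/16}$ of the remaining indices satisfy $u|ES_\alpha Y|>j$, delete those indices. There are at most $e^{j^2/16}$ steps at level $j$, and none if $j\ge u$. The remaining set is regular.

The summands of $Y$, ordered by $t$, are martingale differences. Azuma's inequality gives $P(|Y|>j/2)\le2e^{-j^2/8}$.

Suppose $\alpha$ is deleted by $Y$ at level $j$. Changing the sign of $Y$ if necessary, assume $uES_\alpha Y>j$. Apply Lemma 1 to $(S_\alpha,Y)$ with $\theta=(u,-1)$, $d=1$ and $s=u$. By (c), $E(uS_\alpha-Y)^3=o(1)+O(\Delta)$. Hence
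$$P(S_\alpha>u_\alpha,\,|Y|\le j/2)\le e^{j/2}Ee^{u(S_\alpha-u_\alpha)-Y-u|S_\alpha-u_\alpha|}\le C\bar\Phi(u)e^{-j/2}.$$
The probability in the lemma is thus at most $2\sum_{j\ge j_0}e^{-j^2/16}+Ce^{-j_0/2}$. Take $j_0$ large. ∎

For $0\le\delta\le1$, let $W^\delta$ be a centred Gaussian vector with covariances $r_{\alpha\beta}$ within blocks and $(1-\delta)r_{\alpha\beta}$ between blocks. For a function $x$ on a set of $d$-tuples of indices, write $\langle x\rangle=\bar\Phi(u)^d\sum x$. By (a), this is an integral against a measure of bounded mass.

**Proposition 1.**

*(i) For a regular system and $\delta=\Delta^{1/4}$, we have $P(S\le\mathbf u)\ge P(W^\delta\le\mathbf u)-o(1)$.*

*(ii) For a regular system, put $h_{\alpha\beta}=u^2|r_{\alpha\beta}|/(1+|r_{\alpha\beta}|)$ for $\alpha\not\sim\beta$. If $\langle e^{(1+\eta)h}-1\rangle\to0$ for some $\eta>0$, then $P(S\le\mathbf u)-P(W^1\le\mathbf u)\to0$.*

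*(iii) For any system with $u^3/\sqrt n\to0$, we have $P(S\le\mathbf u)-P(W^0\le\mathbf u)\to0$.*

Part (iii) lies in the range of the Gaussian approximations cited in Section 1, and is used only for Theorem 3. Interpolating a smoothed maximum is standard; see Chernozhukov, Chetverikov and Kato (2013).

**Proof.** *Step 1: smoothing.* Fix $b\ge2$ and put
$$\Theta(x)=\Big\{1+\sum_\alpha e^{bu(x_\alpha-u_\alpha)}\Big\}^{-1},\qquad\pi_\alpha(x)=e^{bu(x_\alpha-u_\alpha)}\Theta(x).$$
Then $\sum_\alpha\pi_\alpha\le1$, and
$$|\Theta(x)-1\{x\le\mathbf u\}|\le\sum_\alpha e^{-bu|x_\alpha-u_\alpha|}.$$
Apply (2) with $\theta=u$ and $s=(b-1)u$. At both $S$ and $W^\delta$, the right side has expectation at most $C/(b-1)$, with $C$ independent of $b$. It therefore suffices to compare $E\Theta(S)$ with $E\Theta(W^\delta)$ for fixed $b$. From now on constants may depend on $b$.

*Step 2: interpolation.* For $\alpha\ne\beta$ we have $\partial_{\alpha\beta}\Theta=2b^2u^2\Theta\pi_\alpha\pi_\beta$. Also,
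$$|\partial_{\alpha\beta\gamma}\Theta|\le Cu^3\Theta\big(\pi_\alpha\pi_\beta\pi_\gamma+1_{\alpha=\beta}\pi_\alpha\pi_\gamma+1_{\gamma\in\{\alpha,\beta\}}\pi_\alpha\pi_\beta+1_{\alpha=\beta=\gamma}\pi_\alpha\big).\tag{4}$$
The analogous bounds on the fourth derivatives sum to at most $Cu^4$. A shift of sup norm $O(n^{-1/2})$ changes each $\pi_\alpha$ by a bounded factor.

Take $W^\delta$ independent of $S$, and let $X=\sqrt\tau\,S+\sqrt{1-\tau}\,W^\delta$ for $0<\tau<1$. All functions below are evaluated at $X$, and all bounds are uniform in $\tau$. Lemma 2 and Gaussian integration by parts give
$$\frac{d}{d\tau}E\Theta=\delta b^2(D_+-D_-)+\frac{\sqrt\tau}4\sum_{\alpha,\beta,\gamma}\omega_{\alpha\beta\gamma}E\partial_{\alpha\beta\gamma}\Theta+O(\Delta^2),\tag{5}$$
where
$$D_\pm=u^2\sum_{\alpha\not\sim\beta}(r_{\alpha\beta})_\pm E\,\Theta\pi_\alpha\pi_\beta.$$
The triple sum is $O(u^3/\sqrt n)$, which proves (iii).

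*Step 3: mixed third moments.* Define
$$\zeta_{\alpha\beta}=u\sqrt n\Big(\max_{\gamma\sim\alpha}|\omega_{\alpha\beta\gamma}|+\max_{\gamma\sim\beta}|\omega_{\alpha\beta\gamma}|\Big),$$
$$\zeta_{\alpha\beta\gamma}=u\sqrt n|\omega_{\alpha\beta\gamma}|+\zeta_{\alpha\beta}+\zeta_{\alpha\gamma}+\zeta_{\beta\gamma}.$$
By (b) and Lemma 3, the first term of $\zeta_{\alpha\beta}$ is bounded by a sum of $O(1)$ terms $Cu|ES_\beta Y|$, where the $Y\in\mathcal A(1)$ depend only on $\alpha$. The other terms have the same form, with one index free and $Y$ determined by the remaining indices. Thus (3) and Hölder's inequality give, for pairs and for triples,
$$\langle e^{A\zeta}\rangle\le C_A\qquad\text{for every fixed }A.\tag{6}$$

*Step 4: joint bounds.* For $u/2\le\theta\le u$,
$$\pi_\alpha\le\min\{1,e^{bu(X_\alpha-u_\alpha)}\}\le e^{\theta(X_\alpha-u_\alpha)-(u/2)|X_\alpha-u_\alpha|}.$$
For $\alpha\not\sim\beta$, the correlation of $X_\alpha$ and $X_\beta$ is $r'=\{1-(1-\tau)\delta\}r_{\alpha\beta}$. Take $\theta=u/(1+r'_+)$ in both coordinates. If $|r'|\le1/2$, use (1) and (2). Otherwise use (1) alone, which loses a factor $u^2\le2u^2|r'|$. In both cases,
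$$E\pi_\alpha\pi_\beta\le C\bar\Phi(u)^2(1+u^2|r'|)\exp\Big\{\frac{u^2r'}{1+r'_+}+C\Delta\zeta_{\alpha\beta}\Big\}.\tag{7}$$

For three indices in distinct blocks, take $\theta=u$. If all three correlations satisfy $|r'|\le1/4$, use (1) and (2). Otherwise use (1) alone, and bound the lost factor $u^3$ by $Ce^{u^2|r'|}$ for a pair with $|r'|>1/4$. Together with (7), this gives, for $d=2$ or $3$ indices in distinct blocks,
$$E\prod_{l=1}^d\pi_{\alpha_l}\le C\bar\Phi(u)^d\exp\Big\{2u^2\sum_{l<l'}(r_{\alpha_l\alpha_{l'}})_++C\Delta\zeta\Big\}.\tag{8}$$

*Step 5: absorption.* Triples from a single block contribute $o(1)$ to (5), by (c) and (4). If exactly two indices share a block, we sum over one of them using $\sum\pi_\gamma\le1$. The triple sum in (5) is therefore bounded in absolute value by
$$o(1)+C\Delta\sum_{\alpha\not\sim\beta}\zeta_{\alpha\beta}E\,\Theta\pi_\alpha\pi_\beta+C\Delta\sum_{\text{distinct blocks}}\zeta_{\alpha\beta\gamma}E\,\Theta\pi_\alpha\pi_\beta\pi_\gamma.$$

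Call a pair or triple *dominated* if two of its indices have correlation $r$ with $u^2r>\sqrt\Delta\,\zeta$, where $\zeta$ is the value for the whole tuple. Using $\sum\pi_\gamma\le1$ again, the dominated tuples contribute at most $C\sqrt\Delta D_+$. By (8) and (6), the others contribute at most $C\Delta\langle\zeta e^{C\sqrt\Delta\zeta}\rangle=O(\Delta)$. Hence
$$\frac d{d\tau}E\Theta=\delta b^2(D_+-D_-)+O(\sqrt\Delta\,D_+)+o(1).\tag{9}$$

For (i), we have $\delta\le1/2$, so $r'\le r_{\alpha\beta}/2$ when $r_{\alpha\beta}<0$. The function $x(1+x)e^{-x/2}$ is bounded on $[0,\infty)$, so (7) and (6) give $D_-\le C$. Since $\sqrt\Delta=o(\delta)$, the total coefficient of $D_+$ in (9) is positive. The derivative is therefore at least $-o(1)$, and integration in $\tau$ proves (i).

For (ii), inequality (7) gives $D_++D_-\le C\langle h(1+h)e^he^\zeta\rangle$. Moreover,
$$\{h(1+h)e^h\}^{1+\eta/2}\le C(e^{(1+\eta)h}-1).$$
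Hölder's inequality and (6) show that $D_++D_-\to0$. Now use (9) with $\delta=1$. ∎

## S.2 Reduction of the rank statistics

**Lemma 5.** *In all three families, the scores $\phi_v$ are doubly centred.*

**Proof.** This is clear for $f\otimes g$. For the other families, evaluate $h$ at i.i.d. uniform points $(X_l,Y_l)$, $l\le m$. Given $X_1,\dots,X_m$, the relative ranks are uniform, so $E(h\mid X_1,\dots,X_m)=\int h$. Hence $\int h^{(1)}(x,y)\,dy=0$.

In the degenerate case, $E(h\mid X_1,\dots,X_m,Y_2)=H(r,Y_2)$ for some function $H$, where $r$ is the rank of $X_2$. Degeneracy gives
$$\sum_{r=1}^m\binom{m-1}{r-1}x^{r-1}(1-x)^{m-r}H(r,y)=0\quad\text{a.e.}$$
These polynomials are linearly independent, so $H=0$. Thus $\int h^{(2)}((x,y),z')\,dy=0$. The eigenfunction $\phi_v=\lambda_v^{-1}\int h^{(2)}(\cdot,z')\phi_v(z')\,dz'$ inherits this property. The same arguments apply to the other coordinate. ∎

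Since $\nu\asymp n$, the $S_{a,v}$ are, for each $a$, orthonormal elements of $\mathcal A_k(B)$. Fix $y$ and put
$$u^2=2\log N+(\mu-2)\log\log N+y,\qquad\text{so that }Nu^{\mu-2}e^{-u^2/2}\asymp1.$$
Condition (B1) implies
$$\Delta\to0,\qquad u^3n^{-1/2}\Big|\int\psi^3\Big|\le C\quad\text{for all unit }\psi\in\operatorname{span}(\phi_1,\dots,\phi_\mu).\tag{10}$$

Fix $a$ and drop it from the notation. The edges $\{t,t+k\}$ form disjoint paths. Relabel $Z_1,\dots,Z_\nu$ along these paths, so that only consecutive edges can share a time.

**Lemma 6.** *Let $\psi$ be doubly centred, and let $\theta_t$ be numbers with $|\theta_t\psi|\le1/2$. Then $d\tilde P=\prod_t\{1+\theta_t\psi(Z_t)\}\,dP$ is a probability measure. Let $\mathcal T\subset\{1,\dots,\nu\}^d$ and $|g|\le1$. Suppose that $g$ integrates to zero in each argument against $1+\theta_t\psi$, for all $t$ occurring in $\mathcal T$ and all values of the other arguments. Then*
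$$\tilde P\Big(\Big|\nu^{-d/2}\sum_{\mathcal T}g(Z_{t_1},\dots,Z_{t_d})\Big|>w\Big)\le Ce^{-cw^{2/d}},$$
*where $c,C$ depend only on $d$.*

**Proof.** Every nonempty set of edges has a time lying on exactly one of them. Expanding the product therefore shows that its mean is one.

Let $q$ be even and put $D=dq$. Expand the $q$th moment of the sum over $\mathcal T$. In each term, sort the indices as $s_1\le\dots\le s_D$, and expand the density factors with $t\notin\{s_1,\dots,s_D\}$. By double centring, a nonzero term selects no factor $\theta_t\psi(Z_t)$ before $s_1$ or after $s_D$. In each gap $(s_l,s_{l+1})$ it selects either all such factors or none.

Call a gap *linked* if all its factors are selected, and count empty gaps as linked. If no gap adjacent to $s_l$ is linked, then $Z_{s_l}$ is independent of all other variables in the term, and integrating it gives zero. So in a nonzero term the links divide $s_1,\dots,s_D$ into $j\le D/2$ groups.

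Such a term is at most $(3/2)^D\prod_{\rm linked}2^{-(s_{l+1}-s_l-1)_+}$ in absolute value. There are at most $D!$ orderings, $2^D$ link patterns and $\nu^j/j!$ choices for the left ends of the groups. Summing over the length of a linked gap gives a factor at most $3$. For $D\le\nu$ the moment is therefore at most
$$9^DD!\,\frac{\nu^{D/2}}{(D/2)!}\le(C\nu D)^{D/2}.$$
For $D>\nu$ this bound is trivial. Markov's inequality, optimised in $q$, completes the proof. ∎

To control remainders on the event that $L$ is large, define the subadditive set function
$$\mathfrak m(E)=P(E)+\sup_{1\le x\le u}x^{2-\mu}e^{x^2/2}P(|L|>x,\,E).$$
Write $Q_g=\nu^{-d/2}\sum g(Z_{t_1},\dots,Z_{t_d})$, where the sum is over all $d$-tuples. Call $g$ *orthogonal* if, in each argument and for all values of the others, it integrates to zero against $1,\phi_1,\dots,\phi_\mu$. For $x\in\mathbb R^M$ put $x''=(x_{\mu+1},\dots,x_M)$, and let $\mathbf S=(S_1,\dots,S_M)$.

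**Lemma 7.** *Assume (10).*

*(i) If $g$ is orthogonal and $|g|\le1$, then $\mathfrak m(|Q_g|>w)\le Ce^{-cw^{2/d}}$, with constants independent of $g$.*

*(ii) For fixed $M$, $C_0$ and $\gamma<1$, we have $\mathfrak m(|\mathbf S''|^2>w)\le Ce^{-\gamma w/2}$ for $0\le w\le C_0u^2$.*

**Proof.** A $1/x$-net of the unit sphere covers $\{|L|>x\}$ by $Cx^{\mu-1}$ events of the form $\{X>x-1/(2x)\}$. Here $X=\nu^{-1/2}\sum_t\psi(Z_t)$, with $\psi$ as in (10). We shall use the inequality
$$1\{z>x-1/x\}\le e^2\,e^{x(z-x)-x|z-x|}.\tag{11}$$

(i) Lemma 6 with $\theta_t=0$ bounds the first term of $\mathfrak m$. For the second, cut $\{1,\dots,\nu\}$ into $d+1$ intervals of nearly equal length. This splits $Q_g$ into $(d+1)^d$ pieces, each of which avoids some interval $J$. Fix a piece, and let $E$ be the event that it exceeds $w/(d+1)^d$ in absolute value.

Let $X_1$ be the part of $X$ indexed outside $J$. Let $X_2$ be the part indexed by $J$ without its two endpoints. Then $|X-X_1-X_2|\le1/(2x)$. The variable $X_2$ is independent of $(X_1,E)$, and its variance is bounded below. Apply (11), and then Lemma 1 to $X_2$:
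$$P\{X>x-1/(2x),\,E\}\le Cx^{-1}e^{-x^2+x^2|J|/(2\nu)}E(e^{xX_1}1_E).\tag{12}$$

Put $\theta=x/\sqrt\nu$. Define $\tilde P$ by taking $\theta_t=\theta$ outside $J$ and $\theta_t=0$ on $J$. The function $\chi=\theta\psi-\log(1+\theta\psi)$ satisfies $|\chi|\le C\theta^2$ and
$$\bar\chi:=\int\chi(1+\theta\psi)=\frac{\theta^2}2+\frac{\theta^3}6\int\psi^3+O(\theta^4).$$
Since $\theta^2\sqrt\nu\le1$, Lemma 6 with $d=1$ gives $\tilde E\exp[2\sum_{t\notin J}\{\chi(Z_t)-\bar\chi\}]\le C$. By (10) and the Cauchy–Schwarz inequality,
$$E(e^{xX_1}1_E)=\tilde E\big(e^{\sum_{t\notin J}\chi(Z_t)}1_E\big)\le Ce^{x^2(\nu-|J|)/(2\nu)}\tilde P(E)^{1/2}.$$
Lemma 6 bounds $\tilde P(E)$, because $g$ is orthogonal. Insert this in (12), and sum over the pieces and the net.

(ii) Let $Y=e\cdot\mathbf S''$ for a unit vector $e$, and let $0\le s\le Cu$. The variables $X$ and $Y$ are uncorrelated, so (1) and (10) give
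$$\Psi(x,s)=(x^2+s^2)/2+O(1+\Delta s).$$
By (11) and (2),
$$P\{X>x-1/(2x),\,Y>s\}\le Cx^{-1}e^{-x^2/2}e^{-s^2/2+C\Delta s}.$$
Similarly, $P(Y>s)\le Ce^{-s^2/2+C\Delta s}$. Now take a union over a finite set of unit vectors with $\max_ee\cdot z\ge\gamma^{1/4}|z|$ for all $z$. ∎

**Lemma 8.** *Assume (B1); for simple linear rank statistics, (10) suffices. There are numbers $e_n\to0$, an event $\Omega$ with $P(\Omega^c)\le Ce^{-u^2}$, and a variable $Q\ge1$ with $\mathfrak m(Q>w)\le Ce^{-cw}$, such that*
$$\Big|T-\sum_v\ell_vS_v^2\Big|\le e_nQ\quad\text{on }\Omega .$$

**Proof.** By Lemma 6 with $\theta_t=0$, a normalised sum of order $d$ with a bounded kernel centred in each argument is at most $Cu^d$, except with probability $Ce^{-u^2}$. We include this bound in $\Omega$ for $L$ and for each of the finitely many such sums below.

Write $Q_d^\circ=\nu^{-d/2}\sum h^{(d)}(Z_{t_1},\dots,Z_{t_d})$, where the sum is over distinct indices. The Hoeffding decomposition is an algebraic identity, so it remains valid for our dependent $Z_t$.

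*Non-degenerate U-statistics.* The decomposition gives
$$\frac{\sqrt\nu(U-\int h)}{m\sigma_1}=L+R,\qquad|R|\le Cn^{-1/2}|Q_2^\circ|+Cu^3/n\le1\quad\text{on }\Omega.$$
Adding the diagonal changes $Q_2^\circ$ by $O(1)$. Split each argument of $h^{(2)}$ into its projection on $\phi_1$ and the rest. This gives
$$Q_2^\circ=c_2L^2+2LQ_{g_1}+Q_{g_2}+O(1),$$
where $c_2=\int h^{(2)}\phi_1^{\otimes2}$ and $g_d$ is bounded and orthogonal of order $d$. Hence, on $\Omega$,
$$|T-L^2|\le Cu|R|\le C|c_2|u^3/\sqrt n+C\Delta(1+|Q_{g_1}|^2+|Q_{g_2}|).$$
The first term tends to zero by (B1). Lemma 7(i) applies to the second.

*Degenerate U-statistics.* Here
$$\lambda_1T=\Lambda+Q_2^\circ+\sum_{d\ge3}O(n^{1-d/2})Q_d^\circ,$$
$$\Lambda+Q_2^\circ=\sum_v\lambda_vS_v^2-\nu^{-1}\sum_t\sum_v\lambda_v\{\phi_v^2(Z_t)-1\}.$$
On $\Omega$, the last term is $O(u/\sqrt n)$, and the terms with $d\ge4$ are $O(\Delta^2)$.

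Adding the diagonals changes $Q_3^\circ$ by $O(u)$ on $\Omega$. To see this, write $h^{(3)}(z,z,z')$ as the sum of its mean over $z$, which is centred in $z'$, and a kernel centred in both arguments. These parts contribute $O(u)$ and $O(u^2/\sqrt n)$. The main diagonal contributes $O(n^{-1/2})$.

Now split each argument of $h^{(3)}$ into its projection on $\phi_1,\dots,\phi_\mu$ and the rest. The part projected in all three arguments contributes at most $c_3|L|^3$, where $c_3=0$ under (S). Every other part contributes finitely many terms bounded by $Cu^{3-d}|Q_g|$, with $g$ orthogonal of order $d\in\{1,2,3\}$. On $\Omega$, each such term is at most $Cu^2(1+|Q_g|^{2/d})$. The total error is therefore at most
$$Cc_3u^3/\sqrt n+C\Delta\Big(1+\sum_g|Q_g|^{2/d}\Big),$$
and (B1) and Lemma 7(i) apply again.

*Simple linear rank statistics.* Let $\hat F_1,\hat F_2$ be the marginal empirical distribution functions of the $Z_t$. Put
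$$\hat f=f\Big(\frac{\nu\hat F_1}{\nu+1}\Big),\qquad\hat g=g\Big(\frac{\nu\hat F_2}{\nu+1}\Big),\qquad Q=1+\nu\sum_{l=1}^2\int_0^1\{\hat F_l(x)-x\}^2dx .$$
The variable $Q-1$ is a normalised sum of order two, and its kernel is orthogonal because $\phi_1$ is doubly centred. So $Q$ has the required tail by Lemma 7(i).

Each margin of $(Z_t)$ is i.i.d. By the Dvoretzky–Kiefer–Wolfowitz inequality, we may include $\sup_x|\hat F_l(x)-x|\le Cu/\sqrt n$ in $\Omega$. Then $Q\le Cu^2$, and $\varphi=\hat f\otimes\hat g-f\otimes g$ satisfies
$$\|\varphi\|_2\le C\sqrt{Q/n},\qquad\|\varphi\|_\infty\le Cu/\sqrt n.$$
With $\mathbb G\varphi=\nu^{-1/2}\sum_t\{\varphi(Z_t)-\int\varphi\}$, we have
$$V-L=\mathbb G\varphi+\sqrt\nu\Big(\int\hat f\int\hat g-\bar f\bar g\Big)=\mathbb G\varphi+O(Q/\sqrt n).$$

Consider the class of functions $f_1\otimes g_1-f\otimes g$, where $f_1$ and $g_1$ have sup norm and total variation at most $C$. Its $L^2$ bracketing entropy at scale $s$ is at most $C/s$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Restrict it to functions with $L^2$ norm at most $\sigma\le1$ and sup norm at most $A$. The entropy integral is then at most $J=C\sqrt\sigma$.

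For i.i.d. data, Lemma 3.4.2 of the same book bounds the expected supremum of the empirical process by $CJ\{1+JA/(\sigma^2\sqrt n)\}$. By Talagrand's inequality (Bousquet, 2002), with probability at least $1-2e^{-x}$ the supremum is at most a constant times this bound plus $C(\sigma\sqrt x+Ax/\sqrt n)$.

The $Z_t$ with odd indices are i.i.d., as are those with even indices. Apply the preceding bounds to both samples, with $A=Cu/\sqrt n$, $x=2u^2$ and $\sigma=Cj/\sqrt n$, for all integers $1\le j\le Cu$. Include the resulting events in $\Omega$, and take $j=\lceil\sqrt Q\rceil$. This gives
$$|V-L|\le C\big(Q^{1/4}n^{-1/4}+Q^{1/2}u/\sqrt n+u^3/n\big)\le C\sqrt{\Delta Q}/u .$$
Since $|L|\le Cu$, it follows that $|T-L^2|\le C\sqrt\Delta\,Q$ on $\Omega$. ∎

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, and put $T^G=\sum_v\ell_v\xi_v^2$. Zolotarev (1961) proved that
$$P(T^G>z)\sim\frac{\kappa}{\Gamma(\mu/2)}(z/2)^{\mu/2-1}e^{-z/2}\qquad(z\to\infty).$$
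Hence, for each fixed $s$,
$$P(T^G\le u^2+s)^N\to G(y+s).\tag{13}$$

**Proposition 2.** *Assume (B1) and let $0<\eta<1$. There are a fixed $M$ and a polyhedron $\mathcal P=\mathcal P_n\subset\mathbb R^M$ containing $\{x:\sum_{v\le M}\ell_vx_v^2\le u^2\}$ such that, for all $a$,*
$$P(T_a\le u^2-\eta,\ \mathbf S_a\notin\mathcal P)+P(T_a>u^2+3\eta,\ \mathbf S_a\in\mathcal P)\le\eta/N.\tag{14}$$
*The same bound holds for $T^G$ and $\xi=(\xi_1,\dots,\xi_M)$. The inequalities defining the events $\{\mathbf S_a\in\mathcal P\}$ form a system, with one block for each $a$. For the first two families, $\mathcal P=[-u,u]$.*

**Proof.** *Step 1: truncation.* Put $R_M=\sum_{v>M}\ell_vS_v^2$ and $\delta_M=\sum_{v>M}\ell_v$. The kernel $\sum_{v>M}\ell_v\phi_v\otimes\phi_v$ is orthogonal and bounded by $C\delta_M$. By Lemmas 7(i) and 8,
$$\mathfrak m(R_M+e_nQ>w)\le Ce^{-cw/(\delta_M+e_n)},\tag{15}$$
with constants independent of $M\ge\mu$.

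Let $Q^*=R_\mu+e_nQ$. Choose $\ell_*$ and $\gamma$ in $(0,1)$ with $\ell_{\mu+1}\le\ell_*<\gamma^2$. If $Q^*>w$, then either $|\mathbf S''|^2>\gamma w/\ell_*$ or $R_M+e_nQ>(1-\gamma)w$. Apply Lemma 7(ii) and (15) with one sufficiently large $M$. For some $c_0>0$ we obtain
$$\mathfrak m(Q^*\ge w)\le Ce^{-(1/2+c_0)w},\qquad0\le w\le u^2.$$

Put $j_*=\lfloor u^2/(1+c_0)\rfloor$. Then $P(Q^*\ge j_*)=o(1/N)$, and $u^2-j-1\asymp u^2$ for $0\le j<j_*$. For any event $E$,
$$\begin{aligned}NP(|L|^2+Q^*>u^2,\,E)&\le N\sum_{0\le j<j_*}P(|L|^2>u^2-j-1,\ Q^*\ge j,\ E)+o(1)\\&\le C\sum_{j\ge0}\min\{e^{-c_0j},e^{j/2}\mathfrak m(E)\}+o(1).\end{aligned}\tag{16}$$

Now take $E=\{R_M+e_nQ>\eta\}\cup\{|\mathbf S''|>A\}$. By (15) and Lemma 7(ii), choosing first $M$ and then $A$ large makes $\limsup\mathfrak m(E)$ as small as we wish. Fix them so that (16) is at most $\eta/2$. If only finitely many weights are positive, take $M$ to be their number.

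*Step 2: the polyhedron.* Write $(x,z)_\ell=\sum_{v\le M}\ell_vx_vz_v$, and let $|\cdot|_\ell$ be the associated norm. The set $\{z:|z|_\ell=u,\ |z''|\le A\}$ has a $\sqrt\eta$-net $\mathcal N$ in this norm with at most $Cu^{\mu-1}$ points. Define
$$\mathcal P=\{x:(x,z)_\ell\le u^2\text{ for all }z\in\mathcal N\}.$$
It contains $\{|x|_\ell\le u\}$ by the Cauchy–Schwarz inequality.

Suppose $|x|_\ell^2>u^2+2\eta$ and $|x''|\le A$. Choose $z\in\mathcal N$ within $\sqrt\eta$ of $ux/|x|_\ell$. Then
$$(x,z)_\ell\ge(u^2-\eta/2)(1+2\eta/u^2)^{1/2}>u^2,$$
so $x\notin\mathcal P$.

On $\Omega$, both $T$ and $|\mathbf S|_\ell^2$ are at most $|L|^2+Q^*$, and they differ by at most $R_M+e_nQ$. Hence, on $\Omega$, the two disjoint events in (14) lie in $\{|L|^2+Q^*>u^2\}\cap E$. Since $P(\Omega^c)=o(1/N)$, this proves (14).

The Gaussian case follows in the same way with $e_n=0$. There $\mathfrak m(E)\le CP(E)$ for events determined by $(\xi_v)_{v>\mu}$, and the required tail bounds follow from the chi-square moment generating function.

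*Step 3: the system.* For $z\in\mathcal N$, the vector $(\ell_vz_v)$ has squared Euclidean length in $[u^2-A^2,u^2]$. Each defining inequality therefore reads $w\cdot x\le u+O(1/u)$, with $|w|=1$ and $|w''|=O(1/u)$. There are at most $CNu^{\mu-1}$ inequalities in all, so (a) and (b) hold.

Edges of a single lag form no triangles. The third moments within a block are thus
$$\nu^{-1/2}\int(w_1\cdot\phi)(w_2\cdot\phi)(w_3\cdot\phi).$$
They are $O(n^{-1/2})$ in general. Under (S), polarisation shows that they are $O(u^{-1}n^{-1/2})$. So (c) follows from (B1). ∎

## S.3 Proof of Theorems 1 and 2

**The lower bound.** Assume only (B1), and fix $y$ and $\eta$. Take the system of Proposition 2. Its Gaussian vector $W^\delta$ is obtained by applying the same linear forms to jointly Gaussian vectors $\mathbf W_a$, each with law $N(0,I_M)$.

Apply (14), then Lemma 4, and then Proposition 1(i) to the regular subsystem. Restoring the deleted inequalities can only decrease the Gaussian probability. Hence
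$$P(\mathcal M_n\le y+3\eta)\ge P(\mathbf S_a\in\mathcal P\ \forall a)-\eta\ge P(\mathbf W_a\in\mathcal P\ \forall a)-2\eta-o(1).$$

Royen (2014) proved that a centred Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. Therefore
$$P(\mathbf W_a\in\mathcal P\ \forall a)\ge\prod_aP(|\mathbf W_a|_\ell\le u)\ge P(T^G\le u^2)^N\to G(y).$$
Since $y$ and $\eta$ are arbitrary and $G$ is continuous,
$$\liminf P(\mathcal M_n\le y)\ge G(y)\quad\text{along every sequence of null laws.}\tag{17}$$

**The upper bound.** Assume also (B2) and (B3), and restrict the system to the blocks $a\in I$. We verify the hypotheses of Proposition 1(ii). Put $h_{ab}=u^2\rho_{ab}/(1+\rho_{ab})$. Since $u^2\sim2\log N$, condition (B2) gives
$$N^{-2}\sum_{a\ne b\in I}\big(e^{(1+\varsigma/4)h_{ab}}-1\big)\to0.\tag{18}$$

For any set $J$ of indices and any $Y$ with $EY^2\le1$, the Cauchy–Schwarz inequality gives
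$$\Big(\frac1{|J|}\sum_{a\in J}|ES_{a,v}Y|\Big)^2\le\frac1{|J|^2}\sum_{a,b\in J}|ES_{a,v}S_{b,v}|.\tag{19}$$
Take $v\le\mu$ and $J=\{a\in I:u|ES_{a,v}Y|>t\}$. If $J$ is nonempty, the average of $u^2\rho_{ab}$ over $J^2$ is at least $t^2$. By Jensen's inequality and (18),
$$|J|^2e^{t^2/4}\le\sum_{a,b\in I}e^{u^2\rho_{ab}/4}\le2N^2,\tag{20}$$
where the diagonal contributes at most $Ne^{u^2/4}=o(N^2)$. Since $|w''|=O(1/u)$ and each block has at most $C/\{N\bar\Phi(u)\}$ elements, the system is regular.

If $\alpha$ and $\beta$ lie in blocks $a\ne b$, then $h_{\alpha\beta}\le h_{ab}+\sigma_{ab}$, where
$$\sigma_{ab}=Cu\sum_{v\le\mu<v'\le M}\big(|ES_{a,v}S_{b,v'}|+|ES_{b,v}S_{a,v'}|\big)+C\sum_{\mu<v,v'\le M}|ES_{a,v}S_{b,v'}|.$$
Choose $(a,b)$ uniformly among the distinct pairs in $I$. By (18), the mean of $u^2\rho_{ab}$ tends to zero. Then (19) with $J=I$, together with (B3), shows that the mean of $\sigma_{ab}$ tends to zero. By (20), $\sigma_{ab}$ has bounded exponential moments of every order.

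Choose $\eta_1>0$ with $(1+\eta_1)^2<1+\varsigma/4$. The variable $e^{(1+\eta_1)(h_{ab}+\sigma_{ab})}$ tends to one in probability. By (18) and Hölder's inequality it is bounded in $L^{1+\eta_1}$, so its mean tends to one. Thus Proposition 1(ii) applies, and (14) gives
$$P(\mathcal M_n\le y-\eta)\le P(\mathbf S_a\in\mathcal P\ \forall a\in I)+\eta=P(\xi\in\mathcal P)^{|I|}+\eta+o(1).$$

By the Gaussian case of (14), $P(\xi\in\mathcal P)^{|I|}\le P(T^G\le u^2+3\eta)^{|I|}+\eta$. Since $|I|/N\to1$, relation (13) yields
$$\limsup P(\mathcal M_n\le y-\eta)\le G(y+3\eta)+2\eta.$$
As $y$ and $\eta$ are arbitrary, this and (17) prove Theorem 2.

If the coordinates of $\varepsilon_t$ are independent, Lemma 5 gives $ES_{a,v}S_{b,v'}=0$ for $a\ne b$. Then (B2) and (B3) hold, so the bound (17) is attained. This proves the first assertion of Theorem 1. The second follows from the continuity of $G$. ∎

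## S.4 Proof of Theorem 3

Here $\mu=1$ and $G(y)=e^{-\lambda}$, where $\lambda=\pi^{-1/2}e^{-y/2}$. Also $2N\bar\Phi(u)\to\lambda$.

We use the Cramér–Feller theorem (Feller, 1943) in the following form. Let $X$ be a standardised sum of independent centred variables bounded by $Cn^{-1/2}$, with third and fourth cumulants $\kappa_3$ and $\kappa_4$. If $u\to\infty$ and $u=O(n^{1/4})$, then
$$P(X>u)=\bar\Phi(u)\exp\{\kappa_3u^3/6+\kappa_4u^4/24+o(1)\}.\tag{21}$$

**(i)** Condition (10) holds. Hence Lemmas 7 and 8 apply, and (14) remains valid with $\mathcal P=[-u,u]$. For $i\ne j$ the summands of $L_a$ are i.i.d., and (21) gives
$$NP(|L_a|>u)\to\lambda A,\qquad A=\cosh\Big\{\frac{(2c)^{3/2}}6\int f^3\int g^3\Big\}>1.$$
Distinct $L_a$ are uncorrelated. Lemma 1 therefore gives $P(|L_a|>u,|L_b|>u)\le C\bar\Phi(u)^2$, with $C$ independent of $y$. Apply Bonferroni's inequality and (14) at $y+\eta$, and let $\eta\downarrow0$. We obtain
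$$\liminf P(\mathcal M_n>y)\ge\lambda A-C\lambda^2.$$
This exceeds $1-e^{-\lambda}$ when $\lambda$ is small.

**(ii)** For $i\ne j$, the number of discordant pairs is the inversion number of a uniform permutation. It is a sum of independent variables, uniform on $\{0,\dots,l-1\}$ for $1\le l\le\nu$. Its variance is asymptotic to $\nu^3/36$, its third cumulant is zero, and its fourth cumulant is asymptotic to $-\nu^5/600$. Thus $\kappa_4\sim-54/(25n)$. Since $u^4/n\to4c^2$, formula (21) gives
$$NP(T_a>u^2)\to\lambda e^{-9c^2/25}.$$

There are $N^{1/2}$ indices with $i=j$. For these, the Hoeffding decomposition and Lemma 6 give $\sqrt{T_a}\le|L_a|+C$, except with probability $Ce^{-u^2}$. Chernoff's bound and (1) then give $P(T_a>u^2)\le N^{-1+o(1)}$. Neither Lemma 6 nor (1) requires $\Delta\to0$. By the union bound,
$$\limsup P(\mathcal M_n>y)\le\lambda e^{-9c^2/25},$$
which is less than $1-e^{-\lambda}$ when $\lambda$ is small.

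**(iii)** By Proposition 1(iii), we may replace $(L_a)$ by the Gaussian array
$$W_{ij}=r\xi+\sqrt{r(1-r)}\,(\xi_i+\xi'_j)+(1-r)\xi_{ij},$$
where all variables on the right are independent and standard normal. Let $q_{ij}$ be the conditional probability of $|W_{ij}|>u$ given $\xi$, $(\xi_i)$ and $(\xi'_j)$.

The conditional means are uniformly $o_P(u)$, so $\max q_{ij}\to0$ in probability. Also $E\sum q_{ij}\to\lambda$. Hence
$$P(\max|W_{ij}|\le u)=E\prod(1-q_{ij})=Ee^{-\sum q_{ij}}+o(1).$$
Since $ru\to\sqrt{2c}$, Mills' ratio gives
$$E\Big(\sum q_{ij}\,\Big|\,\xi\Big)\to\lambda e^{-c}\cosh(\sqrt{2c}\,\xi).$$

Apply Jensen's inequality conditionally on $\xi$. Then use (14) at $y-3\eta$ and let $\eta\downarrow0$. This yields
$$\liminf P(\mathcal M_n\le y)\ge E\exp\{-\lambda e^{-c}\cosh(\sqrt{2c}\,\xi)\}>e^{-\lambda}.$$
The last inequality is strict because $e^{-c}\cosh(\sqrt{2c}\,\xi)$ is nonconstant and has mean one. ∎
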